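# Group Labels Determine How Much Unlabeled Data It Takes to Remove a Spurious Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropping a spurious feature from an overparameterized model can raise its error. Khani and Liang (2020) showed that, in noiseless linear regression, self-training undoes the damage for every group once unlabeled examples outnumber features. We determine what is possible with fewer. With $m$ unlabeled examples and bounded norms, the smallest increase in error that can be guaranteed to each of two groups has order $1/m$ if group labels are available at test time, $m^{-2/3}$ if they are available only in training, and $(m\log m)^{-1/2}$ if they are never available. The lower bounds hold for all learners, and the upper bounds match them up to absolute constants. Minimum-norm self-training attains none of these rates. Finally, if the spurious parameter has unbounded norm, a learner that is one example short of spanning the feature space can guarantee no more than a learner with no unlabeled data.

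## 1 Introduction

Deployed models often have to give up a feature that they were trained with, such as an identity term in a comment or a sensitive attribute in an application. Khani and Liang (2020) showed that this can cost accuracy even when the feature carries no extra information, and that the cost falls unevenly on groups. In their model, $d$ core features $z$ determine both the target $y$ and the spurious feature $s$. The *full model* is the minimum-norm interpolator that uses $z$ and $s$.

Their remedy is robust self-training (RST), which fits a model of $z$ alone to the full model's predictions on $m$ unlabeled examples. With $m>d$ examples that span the feature space, the two models coincide, so no group is hurt. However, $d$ is the largest quantity in an overparameterized problem, and for kernel methods it is infinite. In this work we ask: *with $m<d$ unlabeled examples, how much must the removal of $s$ hurt some group?*

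Table 1 shows why groups are harder to protect than the population. A small dependence on $s$ changes the overall error at second order, but it changes each group's error at first order.

| | Group $g=\sigma$ | Group $g=-\sigma$ | Overall |
|---|---|---|---|
| Full model, predicting $\epsilon g$ | $(1-\epsilon)^2$ | $(1+\epsilon)^2$ | $1+\epsilon^2$ |
| Model predicting $0$ | $1$ | $1$ | $1$ |

*Table 1: Errors on two equal groups $g=\pm1$ when the target is an unknown sign $\sigma$. Removal improves the overall error and hurts one group by about $2\epsilon$.*

Under norm bounds, $m$ examples let us copy the full model to accuracy about $m^{-1/2}$, so one might expect harm of that order. RST does suffer this much. The optimal harm is smaller, and it depends on when group labels can be used (Table 2).

| Group labels available | Optimal harm | Examples needed for harm $\varepsilon$ |
|---|---|---|
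| In training and at test time | $m^{-1}$ | $\varepsilon^{-1}$ |
| In training only | $m^{-2/3}$ | $\varepsilon^{-3/2}$ |
| Never | $(m\log m)^{-1/2}$ | $\varepsilon^{-2}/\log(1/\varepsilon)$ |

*Table 2: Minimax rates for unit norms. Every entry is tight up to an absolute constant.*

The middle row covers groups that are defined by the removed feature itself, since that feature is seen in training and forbidden afterwards. Proposition 1 gives all three rates, with their dependence on the norm of the spurious parameter. Proposition 2 shows that without a bound on this norm, the spanning requirement of RST cannot be relaxed by even one example. Section 4 gives the optimal learners.

## 2 Setup

Let $y=\theta^{\star\top}z$ and $s=\beta^{\star\top}z$ with $z\in\mathbb R^d$. An *instance* consists of these parameters, a fixed set of $n\ge1$ labeled triples $(z,s,y)$, and a population. The population is a distribution of $(z,g)$ in which the group label $g\in\{\pm1\}$ is uniform. We assume
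$$\|z\|^2+s^2\le1,\qquad \|\theta^\star\|\le1,\qquad \|\beta^\star\|\le B,$$
where $B\ge1$ is known. Write $\Sigma=\mathbb E[zz^\top]$ and $\|h\|_\Sigma^2=h^\top\Sigma h$. Let $\mathrm{Err}(M)$ be the mean squared error of a model $M$ on the population, and $\mathrm{Err}_j(M)$ its error given $g=j$.

**Full model.** The full model $M^{+s}$ predicts $t=\hat\theta^\top z+\hat ws$, where $(\hat\theta,\hat w)$ is the minimum-norm interpolator of the labeled set. This vector is an orthogonal projection of $(\theta^\star,0)$, so both it and $\alpha=(\hat\theta-\theta^\star,\hat w)$ have norm at most $1$. With $\gamma=\hat\theta+\hat w\beta^\star$, we get
$$t=\gamma^\top z,\qquad \|\gamma\|^2\le 2B^2,\qquad t-y=\alpha^\top(z,s).\tag{1}$$

**Harm.** A learner receives the labeled set and $m$ i.i.d. unlabeled pairs $(z_i,s_i)$ from the population. It returns a model $M$ that does not take $s$ as input. Its harm is
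$$\mathrm{Harm}=\max_{j=\pm1}\Big(\mathbb E[\mathrm{Err}_j(M)]-\mathrm{Err}_j(M^{+s})\Big).$$
The expectation is over the unlabeled data and the learner's randomness. As in Khani and Liang (2020), the labeled set is held fixed. We compare three settings:

- **Test:** the learner also sees each $g_i$, and $M$ is a function of $(z,g)$.
- **Train:** the learner also sees each $g_i$, and $M$ is a function of $z$.
- **None:** the learner sees no group labels, and $M$ is a function of $z$.

In each setting, take the supremum of the harm over instances of all dimensions, and then the infimum over learners. Call the results $H_{\rm test}$, $H_{\rm train}$ and $H_{\rm none}$. The symbol $\asymp$ denotes equality up to absolute constant factors.

## 3 How Much Must Removal Hurt a Group?

For a linear model with parameter $\gamma+h$, the harm has two sources. Define the group-by-feature interactions and their cross moment with $z$:
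$$\phi=\big(\mathbf 1_{g=1}\,(z,s),\ \mathbf 1_{g=-1}\,(z,s)\big)\in\mathbb R^{2d+2},\qquad A=\mathbb E[\phi z^\top].$$
Since $\|\phi\|\le1$, we have $\|Ah\|\le\|h\|_\Sigma\le\|h\|$. The excess error on group $j$ is $\mathbb E[(h^\top z)^2+2(t-y)h^\top z\mid g=j]$. By (1),
$$\mathrm{Harm}\le2\,\mathbb E\|h\|_\Sigma^2+4\,\|A\,\mathbb Eh\|.\tag{2}$$
Noise enters quadratically and bias enters linearly. A learner should therefore accept extra noise in exchange for less bias. The next proposition says how far this exchange can go, and that nonlinear models do no better.

**Proposition 1.** *For all $n\ge1$, $B\ge1$ and $m\ge8B^2$,*
$$\text{(a) }H_{\rm test}\asymp\frac1m,\qquad\text{(b) }H_{\rm train}\asymp\Big(\frac{B^2}{m}\Big)^{2/3},\qquad\text{(c) }H_{\rm none}\asymp\frac{B}{\sqrt{m\log(m/B^2)}}.$$
*The upper bounds in (b) and (c) are attained by linear models of $z$. The lower bound in (b) holds even if $s$ takes two values on the population and $g=\operatorname{sign}(s)$.*

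All proofs are in Appendix A. The lower bounds keep their dependence on $m$ when labeled and test data have the same distribution.

**Corollary 1** (Distribution shift is not needed). *Suppose the $n$ labeled triples are drawn i.i.d. from the population. In each setting and for every learner, there are parameters and a population for which, with probability at least $1/2$ over the labeled set, the harm is at least $c/n$ times the rate in Proposition 1. Here $c>0$ is an absolute constant.*

### 3.1 Group Labels in Training are not Enough for the Fast Rate

Take $B=1$. The example behind (b) puts the groups on two parallel slices $v^\top x=\pm\epsilon$ of a sphere in $2m$ dimensions, where $v$ is hidden. The spurious feature records the slice, which gives the situation of Table 1.

We show that after $m$ examples, no function of the core features has correlation above $O(\epsilon^2m)$ with $g$. Intuitively, a model can separate the groups' mean predictions by $\epsilon$ only by amplifying such a weak predictor, which adds variance of order $1/(\epsilon m)^2$. The alternative is to accept harm of order $\epsilon$. The two costs are equal at $\epsilon=m^{-2/3}$.

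### 3.2 Unknown groups

The example behind (c) has about $m\log m$ rare directions. On each one, the group label either agrees or disagrees with the sign of $s$. It agrees more often than not, so the full model benefits one group. We tie agreement to the frequency of the direction in such a way that the number of times the direction was observed, if positive, says almost nothing about agreement. The learner then cannot tell whom a correction would help.

### 3.3 One Example Short of a Basis is not Enough

The rates in (b) and (c) deteriorate as $B$ grows. If $B$ is unrestricted, the worst-case benefit of unlabeled data arrives all at once.

**Proposition 2.** *Let $d\ge n+2$ and $\delta\in(0,1)$. There is a family of instances in dimension $d$, with $g=\operatorname{sign}(s)$ and no bound on $\|\beta^\star\|$, such that:*

1. *With $m=d-n$, RST almost surely reproduces the full model.*
2. *With $m=d-n-1$, every learner in the Train setting has harm at least $(1-\delta)/400$ on some instance.*
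3. *The model that always predicts $0$ has harm at most $1/400$.*

## 4 Self-Training

RST returns the minimum-norm $\theta$ that fits the labeled set and the pseudo-labels $t_i=M^{+s}(z_i,s_i)$. Our learners use one pass of stochastic gradient descent (SGD) instead. For labels $\ell_i$, its iterates are
$$\theta_0=0,\qquad\theta_i=\theta_{i-1}+z_i(\ell_i-z_i^\top\theta_{i-1}).\tag{3}$$

**Averaging (Test).** Run (3) with $\ell_i=t_i$ and average $\theta_0,\dots,\theta_m$. Running one copy per group, with the other group's examples replaced by zeros, attains (a). A single copy is optimal for the overall error, whereas RST is not.

**Proposition 3.** *For every $B$ and $m\ge1$, averaged SGD satisfies $\mathbb E[\mathrm{Err}(M)]-\mathrm{Err}(M^{+s})\le1/(m+1)$, and no learner can guarantee less than $1/(1600m)$. For $m\ge8B^2$, there is an instance on which this difference is at least $B/(3200\sqrt m)$ for RST.*

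The harm is at least the overall difference, so RST is suboptimal in all three settings.

**Perturbing the pseudo-labels (Train).** Let $N=\lfloor m/2\rfloor$ and $\eta=(B^2/N)^{1/3}$. For $u\in\mathbb R^{2d+2}$, run (3) on the first $N$ examples with $\ell_i=t_i-u^\top\phi_i$. Let $\bar\theta(u)$ be the average of $\theta_0,\dots,\theta_N$. Return $\bar\theta(\hat u)$, where
$$\hat u\in\operatorname*{arg\,min}_{\|u\|\le\eta}\ \Big\|\frac1N\sum_{i=N+1}^{2N}\phi_i\big(z_i^\top\bar\theta(u)-t_i\big)\Big\|.\tag{4}$$
Since $\bar\theta(u)$ is affine in $u$, this is a least-squares problem over a ball. Intuitively, SGD shrinks the differences between groups, so we exaggerate them beforehand. Held-out examples decide by how much.

**Extrapolating (None).** Let $k=1+\lfloor\frac14\log_{81}(m/B^2)\rfloor$ and $T=\lfloor m/k\rfloor$. Run (3) with $\ell_i=t_i$. For $0\le j<k$, let $\bar\theta^{(j)}$ be the average of $\theta_{jT},\dots,\theta_{(j+1)T-1}$. Return $\sum_jc_j\bar\theta^{(j)}$, where
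$$q(v)=\sum_{j<k}c_jv^j=\frac{U_{2k-2}(\sqrt v)}{2k-1}\tag{5}$$
and $U_r(\cos\vartheta)=\sin((r+1)\vartheta)/\sin\vartheta$ is the Chebyshev polynomial of the second kind. This divides the bias bound by about $\sqrt k$ and multiplies the noise bound by $e^{O(k)}$.

## 5 Related work and discussion

**Self-training and distillation.** The closest result is Proposition 4 of Khani and Liang (2020), the exact guarantee for $m>d$. Raghunathan et al. (2020) and Xie et al. (2021) analyze self-training for robustness with unlimited unlabeled data. Charikar et al. (2024) show that a student fitted over a convex class containing the target is no worse than its teacher overall, up to a complexity-dependent term of order $m^{-1/4}$. Yang et al. (2022) study linear teachers with privileged features, and Wu et al. (2026) give spectrum-dependent risk bounds for SGD students. These finite-sample results concern the overall error. Lukasik et al. (2021) observe empirically that distillation can hurt subgroups. We know of no earlier minimax rates for this harm.

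**Fairness in machine learning.** Ustun et al. (2019) require that no group be worse off than under a reference model, and they use group labels at test time. Multi-group learning (Tosh and Hsu, 2022) also evaluates membership at test time. The moment condition in (4) is a form of multiaccuracy (Kim et al., 2019), which Diana et al. (2022) use to build proxies for missing sensitive attributes. Proposition 1 shows that withholding the attribute at test time changes the exponent of the sample complexity, even when the attribute is a linear function of the remaining features.

**Techniques.** Lemma 1 below is the $H^\infty$ inequality of Hassibi et al. (1996) in expectation, and the $1/m$ upper bounds follow directly from it. The main contributions here are parts (b) and (c) of Proposition 1, and Proposition 2. Combining iterates to cancel bias is Richardson extrapolation (Bach, 2020). The gain from $m$ to $m\log m$, and its proof by Chebyshev polynomials and moment matching, come from work on estimating unseen species (Valiant and Valiant, 2011; Wu and Yang, 2019). Our moment-matching weights adapt the interpolation formula of Boas (1937). The parallel slices resemble the hidden-direction distributions of Diakonikolas et al. (2017), although our bound is information-theoretic.

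## 6 Conclusion

Removing a spurious feature while preserving overall accuracy takes an amount of unlabeled data that depends on neither the dimension nor the spurious parameter. Preserving each group's accuracy is polynomially more expensive unless group labels can be used at test time, and we determined the cost up to constants. Our guarantees are in expectation over the unlabeled data and worst-case over the labeled set. We have not determined the sharp dependence on $n$ for an i.i.d. labeled set, or whether rate (c) also holds with high probability.

## A Missing proofs

### A.1 Two lemmas

**Lemma 1.** *If $(z_i,\ell_i)$ are i.i.d. and $\|z_i\|\le1$, then for every $\theta$ the iterates (3) satisfy*
$$\sum_{i=0}^N\mathbb E\|\theta_i-\theta\|_\Sigma^2\le\|\theta\|^2+(N+1)\,\mathbb E(\ell-\theta^\top z)^2.$$

*Proof.* Put $h_i=\theta_i-\theta$, $p_i=z_i^\top h_{i-1}$ and $r_i=\ell_i-\theta^\top z_i$. Then $h_i=h_{i-1}+z_i(r_i-p_i)$, so
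$$\|h_i\|^2\le\|h_{i-1}\|^2+2p_i(r_i-p_i)+(r_i-p_i)^2=\|h_{i-1}\|^2+r_i^2-p_i^2.$$
Sum over $1\le i\le N+1$, using one extra example for the analysis, and note that $\mathbb Ep_i^2=\mathbb E\|h_{i-1}\|_\Sigma^2$. ∎

**The hard family.** Split $\mathbb R^d=\mathbb R^n\times\mathbb R\times\mathbb R^D$. The labeled points are $e_1/2,\dots,e_n/2$. For a sign $\sigma$ and a vector $b\in\mathbb R^{1+D}$ with $\|b\|\le B$, let
$$\theta^\star=(e_1/2,\ \sigma/10,\ 0),\qquad\beta^\star=(e_1/2,\ b/2).$$
Population points have the form $z=\frac12(0,1,x)$, where $\|x\|\le1$ and $\tau:=b^\top(1,x)\in[-1,1]$. All the norm constraints hold.

The labeled triples do not depend on $\sigma$ or $b$, and their minimum-norm interpolator is $\hat\theta=\frac25e_1$, $\hat w=\frac15$. On the population, therefore,
$$y=\sigma/20,\qquad s=\tau/4,\qquad t=\tau/20.$$

**Lemma 2.** *Draw $b$ and the law of $(x,g)$ from any prior. Then draw the unlabeled data and a test pair $(x,g)$. Let $\mathcal F$ be a $\sigma$-field containing the learner's data and the test point $x$, and put $\rho=\mathbb E\big[\mathbb E[g\mid\mathcal F]^2\big]$. In the Train and None settings, the learner's worst-case harm $H$ over these instances, with $\sigma=\pm1$, satisfies*
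$$400H\ge2\,\mathbb E[g\tau]-\mathbb E[\tau^2]-\rho.$$

*Proof.* Let $f=20M(z)$. Its law does not depend on $\sigma$. Fix $b$ and the population, and average over $\sigma=\pm1$ the excess error on group $g=\sigma$. This gives $400H\ge\mathbb E[(f-g)^2-(\tau-g)^2]$. Now average over the prior. For each value of the learner's internal randomness, $f$ is $\mathcal F$-measurable, so $\mathbb E(f-g)^2\ge1-\rho$. ∎

### A.2 Proposition 1(a)

**Upper bound.** Apply Lemma 1 to the pairs $(\mathbf 1_{g=j}z,\mathbf 1_{g=j}t)$ with $\theta=\theta^\star$. By convexity, the averaged iterate satisfies
$$\tfrac12\mathbb E[\mathrm{Err}_j(M)]\le\tfrac12\mathrm{Err}_j(M^{+s})+\tfrac1{m+1}.$$
Hence $H_{\rm test}\le2/(m+1)$.

**Lower bound.** Use the labeled set and parameters of the hard family with $b=(\sigma,0)$. Independently of $g$, let $z=\frac12(0,1,0)$ with probability $1/(2m)$ and $z=0$ otherwise. The full model has error zero. With probability at least $1/2$, all unlabeled points are zero and reveal nothing about $\sigma$. Averaged over $\sigma$, the learner's overall error is thus at least $\frac12\cdot\frac1{2m}\cdot\frac1{400}=\frac1{1600m}$. ∎

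### A.3 Proposition 1(b), upper bound

We show that the learner (4) has harm at most $56\eta^2$. Note that $1/N\le B^2/N=\eta^3\le1$. Bars denote averages over $i=0,\dots,N$, and $u$ ranges over the ball of radius $\eta$.

Write $h(u)=\bar\theta(u)-\gamma=h(0)-\bar Wu$. Each column of $\bar W$ is the averaged SGD iterate whose labels are one coordinate of $\phi$.

**Step 1: every candidate is close to the full model.** Apply Lemma 1 with $\theta=\gamma$ for $h(0)$, and with $\theta=0$ for each column of $\bar W$. This gives
$$\mathbb E\|h(0)\|_\Sigma^2\le2\eta^3,\qquad\mathbb E\|\Sigma^{1/2}\bar W\|_F^2\le\mathbb E\|\phi\|^2\le1.$$
For any matrix $Q$, we have $\sup_u\|Qh(u)\|^2\le2\|Qh(0)\|^2+2\eta^2\|Q\bar W\|_F^2$. Taking $Q=\Sigma^{1/2}$ yields
$$\mathbb E\sup_u\|h(u)\|_\Sigma^2\le6\eta^2.\tag{6}$$

**Step 2: the held-out objective is accurate.** The objective in (4) is $\|\hat Ah(u)\|$, where $\hat A=\frac1N\sum_{i=N+1}^{2N}\phi_iz_i^\top$ is independent of $h(\cdot)$. For fixed $v$, we have $\mathbb E\|(\hat A-A)v\|^2\le\|v\|_\Sigma^2/N$. Apply this to $h(0)$ and to the columns of $\bar W$, and take $Q=\hat A-A$ above. We obtain
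$$\mathbb E\sup_u\|(\hat A-A)h(u)\|\le\sqrt{6\eta^2/N}\le3\eta^2.\tag{7}$$

**Step 3: some candidate has small group moments.** Decompose the iterates as $\theta_i-\gamma=p_i-V_iu$, where $p_0=-\gamma$, $V_0=0$, and
$$p_i=(I-z_iz_i^\top)p_{i-1}-A^\top u,\qquad V_i=(I-z_iz_i^\top)V_{i-1}+D_i,\qquad D_i=z_i\phi_i^\top-A^\top.$$
The matrices $V_i$ do not depend on $u$. Since $I-z_iz_i^\top$ is a contraction, $\|p_i+A^\top u\|\le\|p_{i-1}\|$. Hence, for every sample and every $u$,
$$2u^\top Ap_i\le\|p_{i-1}\|^2-\|p_i\|^2.$$
Summing gives $\sum_{i=0}^Nu^\top Ap_i\le\eta\|\gamma\|+\|\gamma\|^2/2\le3B^2$. So for all $u$ simultaneously,
$$u^\top Ah(u)\le3\eta^3+\eta^2\|A\bar V\|_F.$$
The function $v^\top Ah(u)$ is affine in each of $u$ and $v$. The minimax theorem, followed by the choice $u=v$, gives
$$\min_u\|Ah(u)\|=\frac1\eta\max_{\|v\|\le\eta}\min_uv^\top Ah(u)\le3\eta^2+\eta\|A\bar V\|_F.\tag{8}$$

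**Step 4: the term $A\bar V$ is small.** We have $\mathbb ED_i=0$ and $\mathbb E[D_iD_i^\top]\preceq\Sigma$. The matrix $V_{i-1}$ has mean zero and is independent of the $i$th example, so its cross terms with $D_i$ vanish in expectation. Also $(I-zz^\top)^2\preceq I-zz^\top$. Induction on $i$ therefore gives
$$\mathbb E[V_iV_i^\top]\preceq\mathbb E(I-zz^\top)^2+\Sigma\preceq I.$$
Now write $V_i=(I-\Sigma)V_{i-1}+\Xi_i$ with $\Xi_i=(\Sigma-z_iz_i^\top)V_{i-1}+D_i$. The $\Xi_i$ are martingale differences, and
$$\mathbb E[\Xi_i\Xi_i^\top]\preceq\mathbb E(\Sigma-zz^\top)^2+\Sigma\preceq2\Sigma.$$
Unrolling the recursion gives $\sum_iV_i=\sum_{i=1}^N\Psi_i\Xi_i$, where $\Psi_i=\sum_{r=0}^{N-i}(I-\Sigma)^r$. Comparing eigenvalues shows that $\Psi_i\Sigma\Psi_i\preceq\Sigma^\dagger$. Thus
$$\mathbb E\|A\bar V\|_F^2\le\frac2N\operatorname{tr}(A\Sigma^\dagger A^\top)=\frac2N\,\mathbb E\|A\Sigma^\dagger z\|^2\le\frac2N.\tag{9}$$
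The last step holds because $A\Sigma^\dagger z$ is the $L^2$ projection of $\phi$ onto linear functions of $z$.

By (8) and (9), $\mathbb E\min_u\|Ah(u)\|\le5\eta^2$. By (7) and the definition of $\hat u$, $\mathbb E\|Ah(\hat u)\|\le11\eta^2$. Finally, (2) and (6) bound the harm by $12\eta^2+44\eta^2$. ∎

### A.4 Proposition 1(b), lower bound

Use the hard family with $D=2m$, and set $\epsilon^3=B/(12000m^2)$. Then $\epsilon^2\le1/m$ and $B\epsilon\le1$. Draw $v$ uniformly from the unit sphere of $\mathbb R^{2m}$. Let $b=(0,Bv)$ and
$$x=\epsilon gv+\sqrt{1-\epsilon^2}\,\omega,$$
where $\omega$ is uniform on the unit sphere of $v^\perp$, independently of $g$. Then $\tau=B\epsilon g$, so $s$ takes two values and $g=\operatorname{sign}(s)$.

Let $\mathcal F$ be generated by $(x_i,g_i)_{i\le m}$ and the test point. We will prove
$$\rho\le6000\,\epsilon^4m^2.\tag{10}$$
The right side equals $B\epsilon/2$. Lemma 2 then gives $400H_{\rm train}\ge B\epsilon/2$, which is the claimed rate.

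**Step 1: the data reveal only a short component of $v$.** Let $X$ and $\Omega$ have rows $x_i$ and $\omega_i$, and put $\mathbf g=(g_1,\dots,g_m)$. Both matrices have rank $m$ almost surely. Let $a$ be the projection of $v$ onto the row space $S$ of $X$. The data determine $a$, because $Xv=\epsilon\mathbf g$. Since $XX^\top=\epsilon^2\mathbf g\mathbf g^\top+(1-\epsilon^2)\Omega\Omega^\top$,
$$\|a\|^2=\epsilon^2\,\mathbf g^\top(XX^\top)^{-1}\mathbf g\le2\epsilon^2F(\mathbf g),\qquad F(u):=u^\top(\Omega\Omega^\top)^{-1}u.$$

We use the following fact (Muirhead, 1982, Theorem 3.2.12). If $G$ is an $m\times r$ standard Gaussian matrix with $r\ge m$, and $u\ne0$ is fixed, then $u^\top(GG^\top)^{-1}u$ has the law of $\|u\|^2/\chi^2_{r-m+1}$.

Multiplying the rows of $\Omega$ by independent $\chi_{2m-1}$ variables $r_i$ produces such a matrix, in a basis of $v^\perp$. Hence $F((g_i/r_i)_i)$ has the law of $m/\chi_m^2$. The function $F^2$ is convex and homogeneous of degree four, and $\mathbb E[1/r_i]\ge(2m)^{-1/2}$. Jensen's inequality over the $r_i$ gives, for $m\ge8$,
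$$\mathbb E[F(\mathbf g)^2]\le(2m)^2\frac{m^2}{(m-2)(m-4)}\le11m^2.$$
Therefore
$$\mathbb E\|a\|^4\le44\,\epsilon^4m^2,\qquad\mathbb E\|a\|^2\le7\epsilon^2m.\tag{11}$$

**Step 2: the law of the test point.** Condition on data with $\|a\|^2\le1/2$. The joint law of $(v,x_1,\dots,x_m)$ given $\mathbf g$ is rotation invariant, so the posterior of $v$ is invariant under rotations that fix $S$ pointwise. Thus $v-a$ is uniform on the sphere of radius $\sqrt{1-\|a\|^2}$ in the $m$-dimensional space $S^\perp$.

A coordinate of a uniform unit vector in $\mathbb R^r$ has density $\kappa_r(1-u^2)_+^{(r-3)/2}$, where the normalizing constant $\kappa_r$ increases with $r$. For a unit vector $x$ with component $x_\perp$ in $S^\perp$, the posterior density of $v^\top x$ is therefore
$$p(u\mid x)=\frac{\kappa_m}R\Big(1-\frac{(u-\mu)^2}{R^2}\Big)_+^{(m-3)/2},\qquad\mu=a^\top x,\quad R=\sqrt{1-\|a\|^2}\,\|x_\perp\|.$$
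For fixed $v$ and uniform $x$, the density of $v^\top x$ at $\pm\epsilon$ is
$$p_0=\kappa_{2m}(1-\epsilon^2)^{(2m-3)/2}\ge\kappa_m/4,$$
which does not depend on $v$.

Given $v$ and $g=\pm1$, the test point is a uniform unit vector conditioned on $v^\top x=\pm\epsilon$. By Bayes' rule, its density given the data and $g=\pm1$, relative to the uniform measure, is $p_\pm(x)=p(\pm\epsilon\mid x)/p_0$. (Bayes' rule gives this for almost every conditioning value. Both laws are weakly continuous in that value, so it holds at $\pm\epsilon$.)

**Step 3: the two laws are close.** Write $\mathbb E_x$ for the uniform average. Then
$$\mathbb E\big[\mathbb E[g\mid\mathcal F]^2\,\big|\,\text{data}\big]=\mathbb E_x\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\mathbb E_x\big(\sqrt{p_+}-\sqrt{p_-}\big)^2.$$
The function $u\mapsto(1-u)_+^{(m-3)/4}$ is $(m/4)$-Lipschitz on $[0,\infty)$, and its arguments $(\epsilon\mp\mu)^2/R^2$ differ by $4\epsilon|\mu|/R^2$. Hence
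$$\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le4m^2\epsilon^2\mu^2R^{-5}.$$
Given $\|x_\perp\|$, the mean of $\mu^2$ is at most $\|a\|^2/m$. Also $\|x_\perp\|^2\sim\mathrm{Beta}(m/2,m/2)$, so for $m\ge8$,
$$\mathbb E_x\|x_\perp\|^{-5}\le\mathbb E_x\|x_\perp\|^{-6}=\prod_{i=1}^3\frac{m-i}{m/2-i}\le35.$$
The conditional expectation above is thus at most $4\cdot2^{5/2}\cdot35\,m\epsilon^2\|a\|^2\le800\,m\epsilon^2\|a\|^2$.

If instead $\|a\|^2>1/2$, it is at most $1\le4\|a\|^4$. Averaging over the data and using (11) gives $\rho\le(5600+176)\epsilon^4m^2$, which proves (10). ∎

### A.5 Proposition 1(c), upper bound

Put $\bar m=m/B^2$. Then $k\asymp\log\bar m$, $81^{k-1}\le\bar m^{1/4}$ and $T\ge m/(2k)$. The polynomial (5) satisfies $q(1)=1$, and $(1-v)q(v)^2\le(2k-1)^{-2}$ on $[0,1]$. The recurrence $U_{r+1}(x)=2xU_r(x)-U_{r-1}(x)$ gives $\sum_j|c_j|\le9^{k-1}$.

The learner's deviation from $\gamma$ is $h=\sum_jc_j(\bar\theta^{(j)}-\gamma)$. By Cauchy–Schwarz, convexity, and Lemma 1 with $\theta=\gamma$,
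$$\mathbb E\|h\|_\Sigma^2\le81^{k-1}\|\gamma\|^2/T\le4k\,\bar m^{-3/4}.$$
Since $\mathbb E[\theta_i-\gamma]=-(I-\Sigma)^i\gamma$, we have $\mathbb Eh=-r(\Sigma)\gamma$ for the polynomial
$$r(\lambda)=\frac{1-v}{T\lambda}\,q(v),\qquad v=(1-\lambda)^T.$$
For $\lambda\in[0,1]$ we have $1-v\le T\lambda$, and so
$$\lambda r(\lambda)^2\le\frac{(1-v)q(v)^2}T\le\frac2{mk}.$$
Hence $\|A\,\mathbb Eh\|^2\le\|\mathbb Eh\|_\Sigma^2\le4/(\bar mk)$. By (2), the harm is at most $8k\bar m^{-3/4}+8(\bar mk)^{-1/2}$, which is $O((\bar m\log\bar m)^{-1/2})$. ∎

### A.6 Proposition 1(c), lower bound

Let $\bar m=m/B^2$ and $L=\lceil\log_2\bar m\rceil$.

**Step 1: a biased sign that positive counts do not reveal.** Let $J$ be a positive odd integer with $\Pr(J=j)=8/(\pi j)^2$. Define
$$\zeta=\sqrt2\cos\frac{J\pi}4\in\{\pm1\},\qquad\lambda=\frac L{16}\sin^2\frac{J\pi}{8L}.$$
Since $J$ is not a multiple of $8L$, we have $\frac1{256L}\le\lambda\le\frac L{16}$.

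The Fourier series of the triangle wave gives $\mathbb E\cos(J\vartheta)=1-2|\vartheta|/\pi$ for $|\vartheta|\le\pi$. For $|\vartheta|\le\pi/4$, it follows that
$$\mathbb E[\zeta\cos J\vartheta]=\tfrac1{\sqrt2}\,\mathbb E\big[\cos J(\tfrac\pi4+\vartheta)+\cos J(\tfrac\pi4-\vartheta)\big]=\tfrac1{\sqrt2}.$$
In particular, $\mathbb E\zeta=1/\sqrt2$.

For $1\le r\le L$, the function $\sin^{2r}\varphi$ is a linear combination of $\cos(2i\varphi)$ for $0\le i\le L$. The coefficients sum to zero, as one sees by setting $\varphi=0$. Taking $\varphi=J\pi/(8L)$ gives $\mathbb E[\zeta\lambda^r]=0$. Expanding $e^{-\lambda}$, we conclude that
$$\sum_{k\ge1}\Big|\mathbb E\Big[\zeta\,\frac{e^{-\lambda}\lambda^k}{k!}\Big]\Big|\le\sum_{r>L}\frac{(L/8)^r}{r!}\le\sum_{r>L}\Big(\frac e8\Big)^r\le2^{-L}.\tag{12}$$

**Step 2: the prior.** Let $\nu$ be the law of $(\lambda,\zeta)$ reweighted in proportion to $1/\lambda$. Use the hard family with $D=1024Lm$. Draw $(\lambda_j,\zeta_j)_{j\le D}$ from the product law $\nu^{\otimes D}$ reweighted in proportion to $\Lambda=\sum_j\lambda_j$. Note that $\Lambda\ge4m$ always. Draw independent uniform signs $\xi_j$, and put $b=(0,\tau_0\xi)$ with $\tau_0=B/\sqrt D$.

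To draw a population point, choose an index $j$ with probability $\lambda_j/\Lambda$ and a uniform sign $\chi$. Set
$$x=\chi e_j,\qquad g=\chi\xi_j\zeta_j.$$
Then $g$ is uniform and $\tau=\tau_0\chi\xi_j$.

Let $I$ be the index of the test point. The joint law of $I$ and the pairs $(\lambda_j,\zeta_j)$ is proportional to $\lambda_I\,\nu^{\otimes D}$. So, given $I$, the pairs are independent, and $(\lambda_I,\zeta_I)$ has the law from Step 1. In particular, $\mathbb E[g\tau]=\tau_0/\sqrt2$.

**Step 3: bounding $\rho$.** Extend the unlabeled sample to an infinite i.i.d. sequence. Given the parameters, draw $K\sim\mathrm{Poisson}(\Lambda)$ independently. Let $\mathcal F'$ be generated by $K$, the first $K$ examples and the test point $x$. Let $\mathcal F$ also include the first $m$ examples. The two $\sigma$-fields agree on the event $\{K\ge m\}$, and
$$\Pr(K<m)\le2^m\,\mathbb E[2^{-K}]\le2^me^{-2m}\le e^{-m}.$$

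Given the parameters, the counts $K_j$ of the indices among the first $K$ examples are independent $\mathrm{Poisson}(\lambda_j)$ variables. Given the counts, the order and the signs $\chi$ are uniform. The values of $s$ reveal exactly those $\xi_j$ with $K_j\ge1$. Hence $\mathbb E[g\mid\mathcal F']$ is zero if $K_I=0$, and equals $\chi\xi_I\,\mathbb E[\zeta_I\mid K_I]$ otherwise. Its mean absolute value is the left side of (12). Thus $\rho\le2^{-L}+e^{-m}\le2/\bar m$.

Lemma 2 now gives
$$400H_{\rm none}\ge\sqrt2\,\tau_0-\tau_0^2-\frac2{\bar m}\ge\frac1{32\sqrt{L\bar m}}-\frac2{\bar m}.$$
This proves the bound once $\bar m$ exceeds an absolute constant. The remaining values $\bar m\ge8$ follow because $H_{\rm none}$ is nonincreasing in $m$. ∎

### A.7 Corollary 1

Take the hard instances above with a single labeled point $e_1/2$. Form a new population that draws from the hard population with probability $1/(2n)$, and otherwise returns $e_1/2$ with a uniform group label. With probability at least $1/2$, all $n$ labeled points equal $e_1/2$. On this event the full model is the same as before, and it is exact at $e_1/2$.

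A learner for the mixture, run on this labeled set, defines a learner for the hard instance, because $m$ hard examples suffice to simulate $m$ examples from the mixture. On each group, its excess error on the mixture is at least $1/(2n)$ times its excess error on the hard population. Now apply A.2, A.4 and A.6. ∎

### A.8 Proposition 2

Let $N=d-n$ and use the hard family with $D=N-1$. Independently of $g$ and of each other, draw $U$ uniformly from $[1-\delta/2,1]$ and $o$ uniformly from the unit ball of $\mathbb R^{N-2}$. (The vector $o$ is empty if $N=2$.) For parameters $a\in\mathbb R^{N-1}$ and $\epsilon$ with $\|a\|\le1/2$ and $0<|\epsilon|\le1/4$, set
$$\tau=gU,\qquad x=\tfrac12\big(o,\ a^\top(1,o)+\epsilon\tau\big).$$
Then $\|x\|\le1$, and $\tau$ is a linear function of $(1,x)$, which defines $b$. Claim 3 holds because $y^2=1/400$.

Consider $N$ independent points. Let $O$ be the $N\times(N-1)$ matrix with rows $(1,o_i)$, and put $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$. Almost surely $O$ has rank $N-1$. Let $\nu$ be a unit vector, determined by $O$, with $\nu^\top O=0$. Since $\boldsymbol\tau$ has a density and is independent of $O$, we have $\nu^\top\boldsymbol\tau\ne0$ almost surely. The vectors $(1,x_i)$ are then linearly independent. The $N$ points and the labeled set span $\mathbb R^d$, so RST returns $\gamma$. This proves claim 1.

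For claim 2, let the first $N-1$ points be the unlabeled data and the last be the test point. Draw $a$ uniformly from its ball. Independently let $\epsilon=\pm e^{-T}$, with a uniform sign and $T$ uniform on $[K,2K]$, where $K\ge2$. Let $\mathcal F$ be generated by
$$O,\qquad(\tau_1,\dots,\tau_{N-1},|\tau_N|),\qquad Y=Oa+\epsilon\boldsymbol\tau.$$
This includes all the data and the test point.

Condition on the first two items. Their law does not depend on $K$, and they leave the test label $g=\operatorname{sign}(\tau_N)$ uniform. Observing $Y$ is equivalent to observing
$$(O^\dagger Y,\ \nu^\top Y)=\big(a+\epsilon\,O^\dagger\boldsymbol\tau,\ \epsilon\,\nu^\top\boldsymbol\tau\big).$$
For either value of $g$, the total variation distance between this pair and $(a,\epsilon)$ tends to zero as $K\to\infty$. Indeed, given $\epsilon$, the first entry translates a fixed uniform law by at most $e^{-K}\|O^\dagger\boldsymbol\tau\|$. The second entry keeps a uniform sign and translates $T$ by the fixed amount $-\log|\nu^\top\boldsymbol\tau|$, while the range of $T$ has length $K$.

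So the total variation distance between the conditional laws of $Y$ given $g=1$ and $g=-1$ tends to zero almost surely. Its mean is $\mathbb E\,|\mathbb E[g\mid\mathcal F]|\ge\rho$, and dominated convergence gives $\rho\to0$. Finally,
$$2\,\mathbb E[g\tau]-\mathbb E[\tau^2]=1-\mathbb E(1-U)^2\ge1-\delta/2.$$
Choose $K$ so that $\rho<\delta/2$ and apply Lemma 2. ∎

### A.9 Proposition 3

The upper bound follows from Lemma 1 with $\ell_i=t_i$ and $\theta=\theta^\star$, together with convexity. The lower bound for all learners was proved in A.2.

For RST, use the hard family with $\sigma=1$, $D=m$ and $b=(0,\tau_0,\dots,\tau_0)$, where $\tau_0=B/\sqrt m$. Independently of $g$, let $x=0$ with probability $1/2$, and $x=e_j$ with probability $1/(2m)$ for each $j$. Multiply all targets and predictions by $20$. The target is then $1$, and the full model predicts $0$ at $x=0$ and $\tau_0$ at each $e_j$. Put $\kappa=1-(1-\tau_0)^2\ge\tau_0$.

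The labeled coordinates decouple from the rest. So RST predicts $a_0+\sum_ja_jx_j$, where the coefficients have the least norm among those that fit the pseudo-labels. There are two cases.

- If $x=0$ was observed, then $a_0=0$. RST agrees with the full model except at each unobserved $e_j$, where its loss is larger by $\kappa$.
- Otherwise, which happens with probability $2^{-m}$, we have $a_0=\tau_0K/(K+1)\in[0,\tau_0]$, where $K$ counts the distinct observed points. The excess loss is at least $-\kappa$ at $x=0$ and is nonnegative elsewhere.

Each $e_j$ is unobserved with probability at least $1/2$. The expected excess error is therefore at least
$$\frac\kappa2\Big(\frac12-2^{-m}\Big)-\frac\kappa2\,2^{-m}\ge\frac\kappa8.$$
Dividing by $400$ gives the bound $B/(3200\sqrt m)$. ∎
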